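# Reciprocation in Concave Federated Learning Games: The Approximate Core in $\Theta(1/\varepsilon)$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in federated learning (FL) benefit from one another's data but pay for their own, so they tend to free-ride. We study the contribution game of Murhekar et al. [2023] with heterogeneous payoffs that are jointly concave and nondecreasing, and with convex costs, all normalized to $[0,1]$. We analyze a rule that uses no payments: *in each round, contribute data worth what you gained in the last round, up to a cap of $1/T$.* After $T$ rounds the outcome lies in the $2/T$-core, meaning that no coalition can give each of its members $2/T$ more on its own. The bound does not depend on the number $n$ of agents or on any smoothness parameter.

This rate is optimal. When $n$ is a sufficiently large polynomial in $1/\varepsilon$, every protocol that learns by evaluating trained models needs $\Omega(1/\varepsilon)$ rounds to reach the $\varepsilon$-core. If costs and payoffs are verifiable, a refundable deposit of $2/T$ makes the rule an exact subgame-perfect equilibrium. In contrast, at constant accuracy, finding a Nash equilibrium takes $\Omega(n/\log n)$ rounds with polynomially many models per round, and maximizing $p$-mean welfare takes $\Omega(n)$ training runs for every finite $p\le 1$.

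## 1 Introduction

Federated learning lets data owners train a model together. Sharing data is costly, and most of its benefit goes to others. Following Blum et al. [2021] and Karimireddy et al. [2022], Murhekar et al. [2023] model this as a game in which agent $i$ supplies $s_i$ samples and receives a learning payoff $a_i(\boldsymbol s)$ minus a cost $c_i(s_i)$.

They show that a Nash equilibrium exists and that it can be inefficient. Under a strong concavity condition, they bound the convergence time of gradient play by a quantity quadratic in $n$. To repair the inefficiency, they propose taxes and subsidies for linear costs and for payoffs that depend only on the total number of samples. They leave general payoffs open.

General payoffs raise a difficulty beyond incentives. Nobody knows in advance whose data helps whom. One finds out by training a model and evaluating it, and even one such experiment per agent is out of reach in a large federation. This leads to the following questions:

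> Can agents with arbitrary concave payoffs, each observing only her own, discover an agreement that no group wants to leave? Can they do so without payments, and with a number of training rounds that does not grow with the federation?

We answer both questions affirmatively for payoffs that are nondecreasing in everyone's data, and we determine the number of rounds up to a constant factor.

### 1.1 Our Contributions

Throughout, payoffs are jointly concave and nondecreasing, costs are convex, and both lie in $[0,1]$.

**Reaching the Core:** Our protocol, *capped reciprocation*, trains one model per round and never withdraws data. An agent needs only her own cost function and her payoffs from the last two models. After $T$ rounds the outcome is in the $2/T$-core (Theorem 3.1 and Corollary 3.2).

The guarantee protects every coalition of agents who follow the rule, whatever the other agents contribute. It extends to quasi-concave preferences. With growing caps, relative error $\delta$ and absolute error $\eta$ are reached in
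$$O\!\left(\frac{\log(2+\delta/\eta)}{\delta+\eta}\right)$$
rounds.

**Incentives and Welfare:** Suppose that the server can verify costs and payoffs and stops training when a quota is missed. Then no coalition can gain more than $2/T$ for each of its members by deviating at any time. A refundable deposit of $2/T$ makes compliance an exact subgame-perfect equilibrium (Theorem 4.1).

In symmetric games, every agent comes within $2/T$ of the optimal average utility. For payoffs that depend on the total number of samples, a budget-balanced variant brings the average utility within $2/T$ of optimal, with heterogeneous payoffs and known convex costs (Theorem 4.2).

**Optimality:** For large $n$, the round bound is tight in both $\delta$ and $\eta$. This holds even against centralized randomized protocols that train many models in parallel and see every agent's payoff (Theorem 5.1).

Independence of $n$ fails for Nash equilibria, and it fails for the core if concavity is dropped (Theorem 5.2). Among the $p$-mean welfare objectives with $p\le1$, only the egalitarian one can be optimized with a number of training runs independent of $n$ (Theorem 5.3).

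### 1.2 Related Work

**The core of public goods economies.** Our games are public goods economies in the sense of Elliott and Golub [2019], who show that Lindahl outcomes lie in the core. Masuzawa [2008] computes core outcomes of finite games with monotone externalities. Bodwin [2017] tests core membership with $O(n)$ convex programs, and observes that finding a core point comes down to convex optimization.

Thus existence and centralized computation are known. What is new here, to our knowledge, is the independence of $n$, the decentralized rule, and the matching lower bound. The "crossing" step in our proof is a discrete form of Bodwin's path argument (his Lemma 11).

**Gradualism.** The idea of sustaining cooperation by small steps goes back to Schelling [1960], and was developed by Marx and Matthews [2000] and Lockwood and Thomas [2002]. Matthews [2013] connects the outcomes of gradual contribution games to the core. These works ask what can be sustained when utilities are known, whereas our agents must also discover the outcome.

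Related procedures include the planning process of Drèze and de la Vallée Poussin [1971], which elicits marginal rates of substitution, and the conditional commitments of Heitzig [2025]. Our rule belongs to the tit-for-tat family, as does proportional response (Wu and Zhang [2007]).

**Data exchange and complexity.** When agents choose separately how much to share with each partner, finding a core-stable exchange is PPAD-hard even with concave payoffs and convex costs (Song et al. [2025]). In FL each agent makes a single contribution that serves everyone, and our proof depends on this. Hakim et al. [2026] obtain truthful exchange without money for identically distributed data by limiting what each agent receives.

Papadimitriou and Peng [2021] prove that equilibria of public goods games on directed networks are PPAD-hard. Our lower bounds are unconditional. They use the hidden-layer method from parallel optimization (Nemirovski [1994], Balkanski and Singer [2018]).

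## 2 Problem formulation

There are $n$ agents. Agent $i$ contributes $s_i\in[0,\tau_i]$ samples and has utility $a_i(\boldsymbol s)-c_i(s_i)$. We call the game *concave* if:

1. each $a_i$ takes values in $[0,1]$ and is continuous, concave in $\boldsymbol s$, and nondecreasing in every coordinate;
2. each $c_i$ is continuous, convex and strictly increasing, with $c_i(0)=0$ and $c_i(\tau_i)\le 1$.

The bound on costs is harmless, since a cost above $1$ can never be recovered. The first condition is stronger than what the existence theorem of Murhekar et al. [2023] needs, which is concavity in the agent's own contribution.

We measure contributions by their cost. Put $x_i=c_i(s_i)$, $B_i=c_i(\tau_i)\le1$ and $X=\prod_i[0,B_i]$. Since $c_i^{-1}$ is concave and increasing, payoffs remain concave and nondecreasing as functions of $x$. Utilities become
$$u_i(x)=a_i(x)-x_i .$$
Inequalities between vectors are coordinatewise.

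**Definition 1** (Approximate core). A profile $x$ is in the *$(\delta,\eta)$-core* if there is no nonempty coalition $C$ and $y\in X$, zero outside $C$, such that
$$a_i(y)-(1+\delta)y_i-\eta>u_i(x)\qquad\text{for all } i\in C .$$
The *$\varepsilon$-core* is the $(0,\varepsilon)$-core.

Singleton coalitions give approximate individual rationality. The grand coalition gives approximate weak Pareto efficiency.

**General preferences.** Our main theorem does not need utilities to be separable. Let $U_i(x,z)$ be agent $i$'s utility for a model trained on $x\in X$ when her own outlay is $z\ge0$. We require only that $U_i$ be continuous, quasi-concave in $(x,z)$, nondecreasing in $x$, and nonincreasing in $z$. This allows income effects. A concave game is the case $U_i(x,z)=a_i(x)-z$.

### 2.1 Examples of admissible payoffs

After scaling, the following payoffs from Blum et al. [2021] and Murhekar et al. [2023] satisfy our assumptions:

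- linear discovery, $a_i(\boldsymbol s)=(W\boldsymbol s)_i$, where $W$ has nonnegative entries;
- random coverage, $a_i(\boldsymbol s)=1-\frac12\sum_v q_{iv}\prod_j(1-q_{jv})^{s_j}$, with $q_{jv}<1$;
- scaling laws, shifted so that they are finite at zero.

So does the heterogeneous scaling law $a_i(\boldsymbol s)=1-(1+\sum_j w_{ij}s_j)^{-\beta_i}$, for any $w_{ij}\ge0$ and $\beta_i>0$.

## 3 The Core: Reachability by Reciprocation

Fix a relative cap $\rho\ge0$ and an absolute cap $\sigma>0$. Let
$$\varphi(z)=(1+\rho)z+\sigma,$$
and let $T$ be the least integer for which the $T$-fold iterate satisfies $\varphi^T(0)\ge1$.

**Capped reciprocation.** Start with $x^0=0$, the untrained model, and $x_i^1=\min\{\sigma,B_i\}$. In round $k=1,\dots,T$, the server trains a model on $x^k$ and releases it. If $k<T$, agent $i$ then raises her cumulative contribution to
$$x_i^{k+1}=\min\big\{B_i,\ \varphi(x_i^k),\ x_i^k+a_i(x^k)-a_i(x^{k-1})\big\}. \tag{1}$$
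With general preferences, $x_i^{k+1}$ is the largest $z\in[x_i^k,\min\{B_i,\varphi(x_i^k)\}]$ such that
$$U_i(x^k,z)\ \ge\ U_i(x^{k-1},x_i^k). \tag{2}$$
The value $z=x_i^k$ always qualifies, and (2) reduces to (1) in a concave game.

An agent who obeys the rule is a *follower*. Other agents may contribute in any way, except that they cannot withdraw data. Write $u_i^*=U_i(x^T,x_i^T)$ for the final utility, and put $\psi=\varphi\circ\varphi$.

**Theorem 3.1.** *With general preferences, capped reciprocation has the following properties.*

*(a) Let $C$ be a nonempty set of followers and let $y\in X$ be zero outside $C$. Then some $i\in C$ has $U_i(y,\psi(y_i))\le u_i^*$.*

*(b) Suppose all agents follow. For every $0\le k\le T$ and every $y\in X$ with $y\not\le x^k$, some agent with $y_i>x_i^k$ has $U_i(y,\psi(y_i))\le u_i^*$.*

*(c) Suppose all agents follow. For every $y\in X$ with $y\not\le x^T$, some agent with $y_i>x_i^T$ has $U_i(y,\varphi(y_i))<u_i^*$.*

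The proof has two parts. If a plan $y$ is attractive to everyone who would have to pay for it, then the process keeps enough speed to overtake $y$, although no agent knows $y$. On the other hand, the agent who is last to reach her share of $y$ already does nearly as well at that moment as she would under $y$.

Set $x^{T+1}=x^T$, and for $1\le k\le T+1$ define
$$e^k=x^k-x^{k-1},\qquad V_i^k=U_i(x^{k-1},x_i^k).$$
By (2) and monotonicity, every follower satisfies
$$V_i^1\le V_i^2\le\dots\le V_i^{T+1}=u_i^*. \tag{3}$$
Since $x_i^{k+1}\le\varphi(x_i^k)$, she also satisfies
$$U_i(x^k,\varphi(x_i^k))\le V_i^{k+1}\le u_i^*\qquad(0\le k\le T). \tag{4}$$

Let $m_k=\sum_{j=0}^{T-k}(1+\rho)^j$. Then $m_T=1$, $m_k=1+(1+\rho)m_{k+1}$, and $\sigma m_1=\varphi^T(0)\ge1$. Say that agent $i$ is *on course for $y$ in round $k$* if
$$x_i^{k-1}+m_k e_i^k\ \ge\ y_i .$$
In round $1$, every follower is on course for every $y\in X$. In round $T$, being on course means $x_i^T\ge y_i$.

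**Lemma 1.** *Let $1\le k<T$, and suppose all agents are on course for $y\in X$ in round $k$. If $i$ is a follower and $U_i(y,\varphi(y_i))\ge V_i^k$, then $i$ is on course for $y$ in round $k+1$.*

*Proof.* Write $m=m_k$, $m'=m_{k+1}$ and $d=y_i-x_i^k$. We may assume $d>0$. It suffices to show that $z=x_i^k+d/m'$ is an admissible choice in (2), since then $m'e_i^{k+1}\ge d$. Note that $z\le y_i\le B_i$.

Let $h=\varphi(x_i^k)-x_i^k=\rho x_i^k+\sigma$. The previous cap gives $e_i^k\le\rho x_i^{k-1}+\sigma=h-\rho e_i^k$. As $i$ is on course,
$$d\le(m-1)e_i^k=m'(1+\rho)e_i^k\le m'h .$$
Hence $z\le\varphi(x_i^k)$, so $z$ respects the cap. The same inequality gives
$$\varphi(y_i)-x_i^k=(1+\rho)d+h\ \ge\ (1+\rho)d+\frac d{m'}=\frac{md}{m'} .$$
Therefore $z\le(1-\frac1m)x_i^k+\frac1m\varphi(y_i)$. Because all agents are on course, we also have $x^k\ge(1-\frac1m)x^{k-1}+\frac1m y$. Monotonicity and quasi-concavity now yield
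$$U_i(x^k,z)\ \ge\ \min\big\{U_i(x^{k-1},x_i^k),\ U_i(y,\varphi(y_i))\big\}=V_i^k. \qquad\square$$

**Lemma 2.** *If all agents follow, then $e^{k+1}\le(1+\rho)e^k$ for $1\le k<T$. Consequently, all agents are on course for $x^T$ in every round.*

*Proof.* We induct on $k$. Fix an agent $i$. If $x_i^k=B_i$, then $e_i^{k+1}=0$. If $x_i^k=\varphi(x_i^{k-1})$, then
$$e_i^{k+1}\le\varphi(x_i^k)-\varphi(x_i^{k-1})=(1+\rho)e_i^k .$$
These two cases cover $k=1$.

Otherwise $k\ge2$ and $x_i^k$ lies strictly below both caps. Put $\lambda=1/(2+\rho)$. The induction hypothesis gives
$$(1-\lambda)x^{k-2}+\lambda x^k=x^{k-2}+\lambda(e^{k-1}+e^k)\le x^{k-1}.$$
By (3), both $(x^{k-2},x_i^{k-1})$ and $(x^k,x_i^{k+1})$ give agent $i$ utility at least $V_i^{k-1}$. Quasi-concavity and monotonicity then give $U_i(x^{k-1},z)\ge V_i^{k-1}$ for
$$z=(1-\lambda)x_i^{k-1}+\lambda x_i^{k+1}=x_i^{k-1}+\lambda(e_i^k+e_i^{k+1}).$$
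If $z>x_i^k$, values slightly above $x_i^k$ would have been admissible, contradicting the choice of $x_i^k$. So $z\le x_i^k$, which rearranges to $e_i^{k+1}\le(1+\rho)e_i^k$.

Finally, $x^T-x^{k-1}=\sum_{j=k}^Te^j\le m_ke^k$. $\square$

*Proof of Theorem 3.1.* We begin with the *crossing step*. Suppose $y\le x^T$ and $y\not\le x^k$. Let $r>k$ be the first round with $y\le x^r$, and choose $i$ with $y_i>x_i^{r-1}\ge x_i^k$. If $i$ is a follower, then $\psi(y_i)\ge\psi(x_i^{r-1})\ge\varphi(x_i^r)$. By (4),
$$U_i(y,\psi(y_i))\le U_i(x^r,\varphi(x_i^r))\le u_i^* . \tag{5}$$

(a) If $y=0$, use (4) with $k=0$. Otherwise, suppose the claim fails. By (3), every $i\in C$ then has $U_i(y,\varphi(y_i))>V_i^k$ for all $k$. Agents outside $C$ are always on course for $y$, since their coordinates of $y$ are zero. By Lemma 1 and induction, all agents are on course in round $T$, so $y\le x^T$. The crossing step with $k=0$ selects an agent with $y_i>0$. She belongs to $C$ and satisfies (5), a contradiction.

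(c) Let $C=\{i:y_i>x_i^T\}$. By Lemma 2, agents outside $C$ are always on course for $y$. If every $i\in C$ had $U_i(y,\varphi(y_i))\ge u_i^*$, then (3) and Lemma 1 would give $y\le x^T$, a contradiction.

(b) If $y\le x^T$, apply the crossing step. Otherwise apply (c), using $x^T\ge x^k$ and $\psi\ge\varphi$. $\square$

**Corollary 3.2.** *Suppose all agents in a concave game follow the rule.*

1. *With $\rho=0$ and $\sigma=1/T$, the outcome after $T$ rounds is in the $2/T$-core.*
2. *Let $0\le\delta\le1$ and $0<\eta\le1$. With $\rho=\delta/3$ and $\sigma=\eta/3$, the outcome is in the $(\delta,\eta)$-core, and $T=O\big(\log(2+\delta/\eta)/(\delta+\eta)\big)$.*

*Proof.* Apply Theorem 3.1(a). In the first case $\psi(z)=z+2/T$. In the second, $\psi(z)\le(1+\delta)z+\eta$. For the number of rounds, use $T\le\lceil3/\eta\rceil$ when $\delta\le\eta$, and $T=\lceil\ln(1+\delta/\eta)/\ln(1+\delta/3)\rceil$ otherwise. $\square$

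**Implications.** A sequence of $T$ models secures all $2^n-1$ coalition constraints, without estimating how useful any one agent's data is to another. Part (b) says more: even after collecting everything contributed up to some round, no group can do appreciably better by adding further data on its own.

**Remark 1.** The rule tolerates measurement error. Consider a concave game with $\rho=0$ and $\sigma=1/T$, in which gains are measured to within $\xi$. Let each agent add $\xi$ to her measured gain before applying (1). Lemma 1 still holds, because she contributes at least the amount in (1) and at most the cap. Each $V_i^k$ now falls by at most $2\xi$ per round. The proof of (a), with $u_i^*+2\xi T$ in place of $u_i^*$, gives an outcome in the $(2/T+2\xi T)$-core.

## 4 Incentives and Welfare: A Mechanism with Refundable Deposits

We first illustrate how much cooperation can add.

**Example 1.** Let $B_i=1$ and $a_i(x)=1-(1+\sum_jx_j)^{-1}$ for all $i$. The only Nash equilibrium is $x=0$, where all utilities are zero. At the symmetric optimum, each agent spends $(\sqrt n-1)/n$ and receives utility $(1-n^{-1/2})^2$. The rule treats these agents identically. By Corollary 3.2 with $\eta=1/n$, it therefore gives each agent this optimal utility up to $\delta/\sqrt n+1/n$, in $O(\delta^{-1}\log n)$ rounds.

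For the rest of this section the game is concave, $n\ge2$, $\rho=0$ and $\sigma=1/T$. We assume that the server knows the costs, as in Murhekar et al. [2023], and that it can measure each agent's payoff from a trained model. It does not need to know the payoff functions.

**Mechanism $\mathcal R_T$.** Each agent deposits $2/T$. In round $k$:

1. The server announces the quotas $x^k$ prescribed by capped reciprocation.
2. The agents simultaneously choose cumulative contributions $y_i\in[x_i^{k-1},B_i]$.
3. The server trains on $y$ and releases the model to everyone.
4. If $y\ne x^k$ or $k=T$, the game ends.

At the end, deposits of agents who departed from their quotas are divided among the agents who met theirs. All other deposits are returned. If nobody met her quota, every deposit is returned. Transfers always sum to zero.

**Theorem 4.1.** *Meeting every quota is a subgame-perfect equilibrium of $\mathcal R_T$, and it involves no net transfers. Even without deposits, no coalition has a pure deviation, starting in any round, that gains each of its members more than $2/T$.*

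*Proof.* First ignore deposits. Suppose coalition $C$ first departs from the quotas in round $k$, producing $y$. Then $y_j=x_j^k$ for $j\notin C$.

If $y\not\le x^k$, Theorem 3.1(b) gives an agent with $y_i>x_i^k$ and $u_i(y)\le u_i^*+2/T$. This agent belongs to $C$. If $y\le x^k$, then every $i\in C$ has
$$u_i(y)\le a_i(x^k)-x_i^{k-1}\le V_i^{k+1}+2/T\le u_i^*+2/T. \tag{6}$$
This proves the second claim.

A single deviator thus gains at most $2/T$, and with deposits she forfeits $2/T$. Every nonterminal history lies on the path of compliance, so the equilibrium is subgame perfect. $\square$

We next give two settings in which the outcome also approximately maximizes welfare. Call a game *symmetric* if it is invariant under a group of permutations that acts transitively on the agents. Let $\mathrm{OPT}$ be the largest possible average utility.

**Theorem 4.2.**

*(a) In a symmetric concave game, capped reciprocation gives every agent utility at least $\mathrm{OPT}-2/T$.*

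*(b) Consider a concave game with payoffs $a_i(\boldsymbol s)=\hat a_i(\|\boldsymbol s\|_1)$, where each $\hat a_i$ is continuous, concave and nondecreasing, and with known costs. Let agents pledge money according to the rule. The server spends the pledges on the cheapest samples, reimburses their providers at cost, and refunds any remainder. This scheme is budget-balanced and achieves average utility at least $\mathrm{OPT}-2/T$.*

*Proof sketch.* For (a), average an optimal profile over the symmetries and apply Theorem 3.1(a). For (b), stopping well short of the optimal total expenditure would contradict Theorem 3.1(c), while passing it costs at most $2/T$ by (6). Appendix A contains the full proof. $\square$

**Implications.** For $p\le1$, the $p$-mean $(\frac1n\sum_iu_i^p)^{1/p}$ of nonnegative utilities is at most their average. So in symmetric games, one payment-free outcome is within $2/T$ of optimal for all these objectives at once, provided its utilities are nonnegative. Part (b) allows convex costs and does not require every agent to supply data.

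## 5 Round Complexity: Lower Bounds

We now give protocols much more power than capped reciprocation uses. A protocol knows all costs and may be centralized and randomized. In each *round* it chooses up to $Q\ge1$ profiles. For each chosen profile $x$, it learns the exact vector $(a_1(x),\dots,a_n(x))$; we call this a *training run*. Finally it outputs a profile. It must succeed with probability at least $1/2$ on every $n$-agent game in the stated class.

**Theorem 5.1.** *There is an absolute constant $K$ such that the following holds. Let $0\le\delta\le1/200$, $0<\eta\le1/200$, and $n\ge K\eta^{-4}\ln(Q/\eta)$. Any protocol that finds a point of the $(\delta,\eta)$-core of every concave game uses at least*
$$\frac{\ln(2+\delta/\eta)}{16(\delta+\eta)}-1$$
*rounds.*

*Proof sketch.* Most agents belong to a population in which cooperation is slightly profitable, so the core forces them to contribute substantially. Hidden among them is a chain of small groups. The first group gains nothing from learning, and each later group depends on the previous one. Individual rationality forces every group in the chain to contribute little. However, a group looks like the rest of the population until its predecessor has been identified, so each round reveals only one more group. Appendix B contains the full proof. $\square$

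The same construction shows that both the solution concept and concavity matter. Recall that in an $\varepsilon$-Nash equilibrium no agent gains more than $\varepsilon$ by changing only her own contribution.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that each of the following tasks needs at least $cn/\ln(nQ)-1$ rounds:*

*(a) finding a $1/400$-Nash equilibrium of a concave game;*

*(b) finding a point of the $1/20$-core when payoffs are continuous and nondecreasing but need not be concave.*

Finally, we consider the $p$-mean objectives in general concave games. Errors are additive.

**Theorem 5.3.**

*(a) For every finite $p\le1$ there is $\varepsilon_p>0$ such that maximizing $p$-mean welfare to within $\varepsilon_p$ needs $\Omega_p(n)$ training runs in total.*

*(b) Egalitarian welfare $\min_iu_i$ can be maximized to within $\varepsilon$ by a centralized protocol with $O(1/\varepsilon)$ training runs.*

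Both theorems are proved in Appendix B.

**Implications.** For large $n$, Corollary 3.2 is optimal up to a constant factor, even against protocols that train many models in parallel. Moreover, in concave games approximate coalitional stability is strictly cheaper to discover than an approximate Nash equilibrium or an approximate utilitarian optimum.

## 6 Discussion

In concave FL games with nondecreasing payoffs, $\Theta(1/\varepsilon)$ rounds are sufficient, and for large federations necessary, to reach the $\varepsilon$-core. The optimal rate is achieved by agents who pass on their most recent gain, up to a cap.

The results have two main limitations. First, the core allows waste. An agent whose data helps nobody may still contribute, because blocking requires every member of a coalition to gain. The games in the proof of Theorem 5.3(a) show that removing such waste can require $\Omega(n)$ training runs.

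Second, Theorem 4.1 needs verifiable costs and payoffs, and a server that commits to stopping. With private costs the rule can still be run, and Theorem 3.1(a) still protects its followers, but we do not claim that following it is then a best response. It remains open how much stability can be kept when agents may understate their gains.

## A Appendix to Section 4

*Proof of Theorem 4.2.* (a) The rule commutes with the symmetries of the game, so all $u_i^*$ are equal. Let $y$ be the average of an optimal profile over the symmetry group. Concavity and transitivity give $u_i(y)\ge\mathrm{OPT}$ for every $i$. Theorem 3.1(a) with $C=[n]$ gives $u_i^*\ge\mathrm{OPT}-2/T$ for some $i$, and hence for all.

(b) Define
$$S(Z)=\max\Big\{\|\boldsymbol s\|_1:\ \sum_jc_j(s_j)\le Z\Big\},$$
where $\boldsymbol s$ ranges over feasible sample vectors. This function is continuous, concave and nondecreasing. We run the rule on the concave game with pledges $x_i\in[0,1]$ and payoffs $\hat a_i(S(\sum_jx_j))$. Reimbursements and refunds exhaust the pledges, so the budget balances.

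Let $w(Z)=\frac1n\big(\sum_i\hat a_i(S(Z))-Z\big)$, let $Z^*\in[0,n]$ maximize $w$, and put $Z^k=\sum_ix_i^k$. Then $\mathrm{OPT}\le w(Z^*)$. The achieved average utility is at least $w(Z^T)=\frac1n\sum_iu_i^*$.

Suppose first that $Z^*\le Z^T$. Choose $k$ with $Z^{k-1}\le Z^*\le Z^k$. As in (6),
$$w(Z^*)\le\frac1n\sum_i\big(\hat a_i(S(Z^k))-x_i^{k-1}\big)\le w(Z^T)+2/T .$$

Now suppose that $Z^*>Z^T$ and, for contradiction, that $w(Z^*)>w(Z^T)+1/T$. Put $g_i=\hat a_i(S(Z^*))-\hat a_i(S(Z^T))$. Then $\sum_i(g_i-1/T)>Z^*-Z^T$. We can therefore choose
$$0\le t_i\le\max\{g_i-1/T,\,0\}\qquad\text{with}\qquad\sum_it_i=Z^*-Z^T .$$
Let $y=x^T+t$. Every agent with $t_i>0$ satisfies
$$\hat a_i(S(Z^*))-y_i-1/T\ \ge\ u_i^* .$$
Since $u_i^*\ge V_i^1\ge-1/T$, this inequality also shows $y_i\le1$, so $y$ is feasible. This contradicts Theorem 3.1(c). $\square$

## B Appendix to Section 5

In this appendix contributions $x_i$ range over $[0,1]$, and each construction specifies a linear cost.

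### B.1 Hidden layers

Fix a number of rounds $R\ge0$, a tolerance $\gamma\in(0,1)$, and a function $F:[0,1]^3\to[0,1]$. Put
$$\ell=\big\lceil2\gamma^{-2}\ln\big(4(R+1)(RQ+1)\big)\big\rceil,$$
and assume
$$n\ge2(R+1)\ell/\gamma. \tag{7}$$

Choose disjoint *layers* $L_0,\dots,L_R$ of size $\ell$ uniformly at random. The remaining agents are *ordinary*. By (7), the layers contain at most a $\gamma/2$ fraction of the agents.

Write $\bar x$ for the mean of $x$ over all agents, and $\bar x_j$ for its mean over $L_j$. The payoffs are
$$a_i(x)=\begin{cases}F(x_i,\bar x,\bar x)&\text{if } i\text{ is ordinary},\\ 0&\text{if } i\in L_0,\\ F\big(x_i,\bar x,\min\{\bar x,\bar x_{j-1}+\gamma\}\big)&\text{if } i\in L_j,\ j\ge1.\end{cases}$$
If $F$ is concave and nondecreasing, so is every $a_i$.

**Lemma 3.** *The output $x$ of any $R$-round protocol satisfies $\bar x_R\ge\bar x-\gamma$ with probability at least $3/4$.*

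*Proof.* Fix the protocol's coins, and regard its output as the single query of round $R+1$. Consider a reference execution in which queries of round $r$ are answered as if all agents outside $L_0,\dots,L_{r-1}$ were ordinary. In that execution, the queries of round $r$ depend only on $L_0,\dots,L_{r-2}$.

Call a query $x$ of round $r$ *typical* if $\bar x_j\ge\bar x-\gamma$ for all $r-1\le j\le R$. On a typical query, every layer $L_j$ with $j\ge r$ has the ordinary payoff, so the true and reference answers agree. If all reference queries are typical, the two executions coincide and the conclusion holds.

Condition on $L_0,\dots,L_{r-2}$. Each later layer is a uniform $\ell$-subset of the remaining agents, and the mean of $x$ over those agents is at least $\bar x-\gamma/2$. Hoeffding [1963] shows that the mean of $\ell$ samples drawn without replacement from numbers in $[0,1]$ falls $t$ below its expectation with probability at most $e^{-2\ell t^2}$. Thus
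$$\Pr[\bar x_j<\bar x-\gamma]\le e^{-\ell\gamma^2/2}\le\frac1{4(R+1)(RQ+1)} .$$
A union bound over the queries and layers completes the proof. $\square$

To rule out a protocol with success probability $1/2$, it therefore suffices to show that every correct output has $\bar x_R<\bar x-\gamma$.

We will also use the following fact. If costs are $x_i$ and $x$ lies in the $(\delta,\eta)$-core, then the singleton deviations to zero give
$$x_i\le a_i(x)+\eta\qquad\text{for all } i. \tag{8}$$

### B.2 Proof of Theorem 5.1

Put $g=8(\delta+\eta)\le0.08$ and $\theta=\delta/\eta$. Suppose a protocol uses $R$ rounds with
$$R+1<\frac{\ln(2+\theta)}{2g}.$$
Take $\gamma=\eta$, costs $x_i$, and
$$F(z,w,t)=\min\{1,(1+g)t\}.$$
Since $\ln(2+\theta)\le1+\theta$, we have $R+1<1/\eta$. Hence (7) holds if $K$ is large enough. Let $x$ be in the $(\delta,\eta)$-core.

*The last layer contributes little.* By (8), $\bar x_0\le\eta$ and
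$$\bar x_j\le(1+g)(\bar x_{j-1}+\eta)+\eta\le(1+g)\bar x_{j-1}+3\eta .$$
Using $(1+g)^{R+1}\le e^{g(R+1)}<\sqrt{2+\theta}$, we obtain
$$\bar x_R\le\frac{3\eta\big((1+g)^{R+1}-1\big)}{g}<\frac{3(\sqrt{2+\theta}-1)}{8(1+\theta)}=\frac3{8(\sqrt{2+\theta}+1)}<\frac15 .$$

*The population contributes a lot.* Suppose $\bar x<1/4$. By (8), each ordinary agent has $x_i\le(1+g)/4+\eta\le1/2$. Let $y_i=x_i+1/2$ for ordinary agents, and $y_i=0$ for the others. The layers contain at most an $\eta/2$ fraction of the agents, so
$$\bar x+\tfrac12-\eta\le\bar y\le\tfrac34 .$$
The truncation in $F$ is inactive at both $x$ and $y$. Every ordinary agent therefore has
$$a_i(y)-(1+\delta)y_i-\eta-u_i(x)\ \ge\ (1+g)\big(\tfrac12-\eta\big)-\tfrac12-\delta-\eta\ \ge\ \tfrac g2-3\eta-\delta>0 .$$
The ordinary agents block $x$, a contradiction. Thus $\bar x\ge1/4$.

It follows that $\bar x_R<1/5<\bar x-\gamma$, and Lemma 3 completes the proof. $\square$

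### B.3 Proof of Theorem 5.2

Take $\gamma=1/20$. For a sufficiently small $c$, condition (7) holds whenever $R+1\le cn/\ln(nQ)$. It implies $n\ge40$.

(a) Let costs be $x_i/2$, and let
$$F(z,w,t)=\frac z2+\frac1{10}\min\{z+4w,\ 2-z+4t\}.$$
This function is concave and nondecreasing, with values in $[0,1]$. Let $x$ be a $1/400$-Nash equilibrium.

An ordinary agent has utility $(x_i+4\bar x)/10$. Her deviation to $1$ shows that $x_i\ge39/40$. Hence $\bar x\ge(39/40)^2>0.95$, and the mean stays above $0.9$ after any unilateral deviation.

Agents in $L_0$ have utility $-x_i/2$, so $\bar x_0\le1/200$. Suppose inductively that $\bar x_{j-1}\le1/40$. For $i\in L_j$, the third argument of $F$ is $t=\bar x_{j-1}+\gamma\le3/40$, whatever her own contribution. The second term in the minimum is at most $2.3$, while the first is at least $3.6$. Her utility is therefore $(2-x_i+4t)/10$, and her deviation to $0$ shows that $x_i\le1/40$.

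Thus $\bar x_R\le1/40<\bar x-\gamma$, and Lemma 3 applies.

(b) Let costs be $x_i$, and let
$$F(z,w,t)=\min\big\{1,\max\{0,4t-1\}\big\}.$$
Let $x$ be in the $1/20$-core. By (8), $\bar x_0\le1/20$. If $\bar x_{j-1}\le1/20$, then agents in $L_j$ have payoff zero, so $\bar x_j\le1/20$ as well.

If $\bar x\le1/4$, ordinary agents have utility at most zero. By contributing $3/5$ each, they would raise the mean above $1/2$ and each obtain utility $2/5$. So $\bar x>1/4$. Hence $\bar x_R\le1/20<\bar x-\gamma$, and Lemma 3 applies. $\square$

### B.4 Proof of Theorem 5.3

(a) Put each agent in a hidden set $H$ independently with probability $1/2$. Let $\mu(x)=\min_{j\in H}x_j$, with $\mu(x)=1$ if $H$ is empty. Give every agent payoff $(1+\mu(x))/2$ and cost $x_i/2$. This game is concave, and utilities are nonnegative.

With probability $1-o(1)$ we have $|H|\le2n/3$. In that case, the indicator vector of $H$ gives utility $1/2$ to members of $H$ and utility $1$ to everyone else. Its $p$-mean is then at least $1/2+\kappa$, where $\kappa>0$ depends only on the finite number $p$. For $p=0$ we use the geometric mean.

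Consider a protocol with $q$ training runs. For each query, and for the output, scan the agents in increasing order of contribution. Reveal whether each belongs to $H$, stopping at the first member. This determines the answer to the query.

At most $q+1$ members are revealed in total. Each newly examined agent is a member with probability $1/2$, independently of the past. The expected number of revealed nonmembers therefore equals the expected number of revealed members, and is at most $q+1$.

For the output $x$, let $N=|\{j:x_j<\mu(x)\}|$. All these agents are revealed nonmembers, so $\mathbb E[N]\le q+1$. The $p$-mean welfare of $x$ is at most its average utility, which equals
$$\frac12+\frac{\mu(x)-\bar x}2\ \le\ \frac12+\frac N{2n}.$$
When $|H|\le 2n/3$, an output within $\varepsilon_p=\kappa/2$ of optimal requires $N\ge\kappa n$. By Markov's inequality, the success probability is at most $(q+1)/(\kappa n)+o(1)$. Hence $q=\Omega_p(n)$.

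(b) We return to cost units, so $u_i(x)=a_i(x)-x_i$. To test a target $v$ with $J$ training runs, set $z^0=(B_1,\dots,B_n)$ and
$$z_i^{k+1}=\min\{z_i^k,\ a_i(z^k)-v\}\qquad(0\le k<J).$$
Declare failure as soon as a coordinate becomes negative.

If some $y\in X$ gives every agent at least $v$, then monotonicity and induction give $y\le z^k$ for all $k$. So failure proves that the optimum is below $v$. If the test does not fail, let $\bar z$ be the average of $z^0,\dots,z^{J-1}$. Concavity gives
$$u_i(\bar z)\ \ge\ \frac1J\sum_{k<J}\big(a_i(z^k)-z_i^k\big)\ \ge\ v+\frac{z_i^J-z_i^0}{J}\ \ge\ v-\frac1J .$$

Maintain an interval containing the optimum, together with a profile that attains at least its lower endpoint. Start with $[0,1]$ and the zero profile. When the interval has width $w>\varepsilon$, test its midpoint $v$ with $J=\lceil4/w\rceil$. On failure, lower the upper endpoint to $v$. Otherwise, raise the lower endpoint to $v-w/4$ and keep $\bar z$.

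Each test leaves at most $3/4$ of the previous width. The costs of the tests therefore grow geometrically and sum to $O(1/\varepsilon)$. $\square$
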